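# Turning knapsack cuts into facets: a polynomial procedure for bounded coefficients, and NP-hardness for half-integral lifted covers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of turning a violated valid inequality for the 0–1 knapsack polytope into a violated facet. For inequalities with coefficients in $\{0,\dots,q\}$, a procedure is given that takes polynomial time for every fixed $q$, and $O(n\log n)$ arithmetic operations when the right-hand side is fixed. Without a bound on the coefficients the problem is NP-hard. This holds already for half-integral liftings of a strong minimal cover, whereas integral liftings are known to be easy. For liftings with denominator three it holds even when the inequality defines a face of dimension $n-2$. The hardness results use weights written in binary and points very close to the polytope.

*Keywords:* Knapsack polytope; Facet-defining inequalities; Lifted cover inequalities; Tilting; Computational complexity

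## 1. Introduction and preliminaries

Let a 0–1 knapsack constraint

$$\sum_{j\in N}a_jx_j\le a_0 \tag{1}$$

be given, with $N=\{1,\dots,n\}$ and positive integer weights $a_j\le a_0$ written in binary. For a vector $v$ and a set $X\subseteq N$ we write $v(X)=\sum_{j\in X}v_j$. The set $X$ is *feasible* if $a(X)\le a_0$. The knapsack polytope $P$ is the convex hull of the incidence vectors of the feasible sets, and it has dimension $n$.

By a *cut* we mean a valid inequality

$$cx\le c_0,\qquad c\in\mathbb Z_+^n,\quad c_0\in\mathbb Z,\quad c_0>0, \tag{2}$$

or a positive multiple of one. A feasible set $X$ is *tight* if $c(X)=c_0$, and the tight sets span the *face* of the cut. A valid inequality is a *facet* if its face has dimension $n-1$.

A *minimal cover* is an infeasible set $S$ all of whose proper subsets are feasible. If every item outside $S$ is at least as heavy as every item of $S$, then $S$ is *strong* in the sense of [2,9]. A *lifting* of $S$ is a valid inequality

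$$\sum_{j\in S}x_j+\sum_{j\in N\setminus S}\beta_jx_j\le |S|-1,\qquad \beta_j\ge0. \tag{3}$$

Cuts are usually much easier to find than facets, so one would like to pass from the former to the latter. We study two forms of this task.

- *Completion.* Given a cut, find a facet that contains its face.
- *Conversion.* Given a cut and a point $x^*\in[0,1]^n$ that violates it, find a facet that $x^*$ violates.

The classical theory solves both problems for integral liftings.

**Proposition 1.1** (Balas and Zemel [3], Zemel [20]). *If the $\beta_j$ in (3) are integers, then a facet of the form (3) with no smaller coefficients can be computed in $O(n|S|)$ operations.*

**Proof.** Let $\pi_j$ be the largest $h$ such that the $h$ heaviest items of $S$ weigh at most $a_j$. By [3], sequential lifting in any order gives item $j$ the coefficient $\pi_j$ or $\pi_j+1$, and no lifting gives it more. Lift the items with $\beta_j=\pi_j+1$ first. They receive $\beta_j$, because (3) is valid. The others receive at least $\pi_j\ge\beta_j$. The time bound is that of [20]. □

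Much work has aimed at obtaining such inequalities without a lifting sequence. Escudero, Garín and Pérez [9] proposed an $O(n\log n)$ rule for strong minimal covers that is based on the maximal cliques of (1). Superadditive lifting [19] is another approach, and the versions in [16,18] produce half-integral coefficients. These rules yield valid inequalities, which need not be facets.

**Remark 1.1.** This last observation also applies to [9, Theorem 3.2] as stated. For $5x_1+5x_2+3(x_3+\dots+x_7)\le12$ and $S=\{3,\dots,7\}$, the maximal clique $\{1\}$ gives $(\beta_1,\beta_2)=(2,1)$, but $(2,2)$ is valid as well. We do not use that theorem.

There are general methods for obtaining violated facets (see [1,6,7], and [14] for exact knapsack separation). They need exact optimization over $P$ for objectives of uncontrolled size, and so give only pseudopolynomial time bounds here.

Several hardness results are also known. Finding a violated member of various classes of cuts is NP-hard [8,11]. Testing the validity of a fractional lifting is coNP-complete [12], and recognizing facets is $D^p$-complete [4]. Computing a prescribed sequence of up- and down-liftings is NP-hard [5]. None of these results settles our problems, in which a cut is supplied and the algorithm may choose the facet.

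In this note we prove a positive and a negative result. First, both problems are solvable in polynomial time for every cut whose coefficients are bounded by a constant, whatever the weights and the right-hand side. Second, both are NP-hard for half-integral liftings of a strong minimal cover. Thus Proposition 1.1 does not extend even to denominator two, unless P = NP. After doubling, the hard cuts have integer coefficients below $2n$, so their validity can be checked in polynomial time.

Section 2 gives the procedure for bounded coefficients. Section 3 treats fractional liftings. Section 4 contains conclusions and open questions.

## 2. Obtaining facets from cuts with bounded coefficients

In this section (2) is a cut with all $c_j\le q$, and $x^*\in[0,1]^n$ is a rational point that violates it. In particular, $c_0<qn$. The procedure modifies the cut, and the symbols $c,c_0$ and the word "tight" refer to its current version. Steps 1 and 3 are the usual coefficient reduction and coefficient increase. We show that, once certain heavy items are set aside, these steps leave only $O(q^3)$ degrees of freedom.

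Call a pair $(A,B)$ of disjoint nonempty sets of items with positive coefficients *balanced* if $c(A)=c(B)$. It is *minimal* if no other pair $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$ is balanced. Every balanced pair can be partitioned into minimal ones.

**Proposition 2.1** (Lambert [15]). *A minimal balanced pair satisfies $|A|\le\max_{j\in B}c_j$ and $|B|\le\max_{j\in A}c_j$.*

**Proof.** Start a running sum at 0. Add the coefficient of an unused item of $A$ when the sum is at most 0, and subtract that of an unused item of $B$ otherwise. This can be continued until all items are used. By minimality, the sums seen before the steps are distinct. They lie in $(-\max_Bc_j,0]$ before an addition, and in $(0,\max_Ac_j]$ before a subtraction. □

**Step 1 (reduction).** Lower $c_0$ to the maximum of $c(X)$ over the feasible sets. Then, for each $j$ in turn, subtract

$$\Delta_j=c_0-\max\{c(X):X\text{ feasible},\ j\notin X\}$$

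from both $c_j$ and $c_0$.

Here $0\le\Delta_j\le c_j$, and validity is preserved. Tight sets stay tight, because they all contain $j$ when $\Delta_j>0$. Since $x^*_j\le1$, the violation $cx^*-c_0$ does not decrease. It follows that $c_0$ stays positive and that $cx^*/c_0$ does not decrease. After Step 1, every item is missed by some tight set.

**Step 2 (setting items aside).** Let $N^+=\{j:c_j>0\}$. Find a tight set $Y$ of minimum weight, so that $\emptyset\ne Y\subseteq N^+$. Let $T$ consist of the $2q$ heaviest items of $Y$, or of all of them if there are fewer. Define

$$H=\{j\in N^+\setminus Y:\ a(Y\setminus T)+a_j>a_0\},\qquad R=N^+\setminus H.$$

**Proposition 2.2.** *After Step 2 the following hold.*

(a) *A feasible set $X$ containing an item $j\in H$ misses more than $2q$ items of $Y$. Replacing $j$ by at most $2q$ of these items keeps $X$ feasible. Moreover, $X$ is not tight.*

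(b) *For every $i\in Y$ there is a tight set $Y_i\subseteq R$ with $i\notin Y_i$ and $|Y\setminus Y_i|\le q$.*

**Proof.** (a) We have $a(X\cap Y)+a_j\le a_0<a(Y\setminus T)+a_j$. Hence $a(Y\setminus X)>a(T)$, which gives $|Y\setminus X|>2q$. Also $a_j>a_0-a(Y)+a(T)\ge a(T)$, so the replacement is feasible. Replacing $j$ by exactly $2q$ items increases $c(X)$ by at least $q$, so $X$ is not tight.

(b) Take a tight set $X\subseteq N^+$ that misses $i$. By (a), $X\subseteq R$. Partition $(X\setminus Y,Y\setminus X)$ into minimal balanced pairs. Each pair $(A,B)$ has $a(A)\ge a(B)$, for otherwise $(Y\setminus B)\cup A$ would be a tight set lighter than $Y$. So, for the pair with $i\in B$, the set $Y_i=(Y\setminus B)\cup A$ weighs at most $a(X)$ and is tight. Proposition 2.1 gives $|B|\le q$. □

**Step 3 (increase).** Restrict the knapsack to $R$. For each $j\in R\setminus Y$ in turn, increase $c_j$ by

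$$c_0-\max\{c(X):X\subseteq R\text{ feasible},\ j\in X\}.$$

The inequality stays valid on $R$, and tight subsets of $R$ stay tight. Every item of $R$ now belongs to a tight set. The coefficients on $Y$ are still at most $q$. For $j\in R\setminus Y$ the set $(Y\setminus T)\cup\{j\}$ is feasible, so $c_j\le c(T)\le2q^2$.

Divide $Y$ into *classes* of equal coefficient, each ordered by nonincreasing weight. Divide $R\setminus Y$ in the same way, but order these classes by nondecreasing weight. In each class, let each of the first $2q-1$ items be a *group* by itself, and let the remaining items, if any, form one group. The number $g$ of groups satisfies

$$g\le2q(q+2q^2)\le6q^3 .$$

**Proposition 2.3.** *If $d\in\mathbb R^R$ takes the same value on all tight subsets of $R$, then $d$ is constant on every group.*

**Proof.** We show that, for each item $j$, we have $d_i=d_j$ for all but at most $q-1$ of the items $i$ preceding $j$ in its class. Any two items beyond the first $2q-1$ then agree with a common one of those $2q-1$.

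(1) *Case $j\in Y$.* If $i$ precedes $j$ and $i\in Y_j$, then replacing $i$ by $j$ in $Y_j$ gives another tight set. Hence $d_i=d_j$. At most $q-1$ predecessors lie outside $Y_j$.

(2) *Case $j\notin Y$.* Let $X\subseteq R$ be a tight set containing $j$. First note that

$$d(A)=d(B)\quad\text{for every balanced pair with }A\subseteq X\setminus Y,\ B\subseteq Y\setminus X. \tag{4}$$

Indeed, the sets $(Y\setminus B)\cup A$ and $(X\setminus A)\cup B$ have total weight $a(X)+a(Y)\le2a_0$. So one of them is feasible, and hence tight, which gives (4).

Choose a minimal such pair with $j\in A$. The coefficients on $Y$ are at most $q$, so $|A|\le q$. Let $i\notin A$ precede $j$. If $i\notin X$, then replacing $j$ by $i$ in $X$ gives a tight set. If $i\in X$, apply (4) to $(A,B)$ and to the pair obtained from it by replacing $j$ by $i$. Either way, $d_i=d_j$. □

**Step 4 (linear program).** Let $\ell$ be a lightest item of $Y$. Find an optimal vertex $d$ of

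$$\begin{aligned}\max\quad&\sum_{j\in R}x_j^*d_j+q\,x^*(H)\,d_\ell\\ \text{s.t.}\quad&d(X)\le1&&\text{for all feasible }X\subseteq R,\\&d(X)=1&&\text{for all tight }X\subseteq R,\\&d\ge0.\end{aligned} \tag{5}$$

The second term of the objective accounts for the coefficients that the items of $H$ will receive in the last step.

**Step 5 (lifting).** Lift the items of $N\setminus R$ sequentially, in any order. That is, set

$$d_j=1-\max\{d(X):X\text{ consists of items already treated},\ a(X)\le a_0-a_j\}.$$

This operation turns a facet of the knapsack restricted to $R$ into a facet of $P$ [17]. Each lifted item has $d_j\ge0$ and belongs to a feasible set $X$ with $d(X)=1$.

**Theorem 2.1.** *Let $cx\le c_0$ be a cut with $c\in\{0,\dots,q\}^n$ that is violated by a rational point $x^*\in[0,1]^n$. Steps 1–5 produce a facet $dx\le1$ of $P$ that contains the face of the given cut and satisfies*

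$$dx^*\ge cx^*/c_0>1.$$

*Its coefficients have a common denominator $d_0\le c_0^{6q^3}$. The running time is $(c_0+1)^{O(q^3)}$ times a polynomial in the input length, and so is polynomial for fixed $q$. For fixed $c_0$, the procedure takes $O(n\log n)$ arithmetic operations.*

**Proof.** (1) *The inequality is a facet.* The feasible region of (5) is a nonempty face of the polytope

$$\{d\in\mathbb R_+^R:\ d(X)\le1\text{ for all feasible }X\subseteq R\}.$$

So $d$ is a vertex of this polytope, and the normals of its active constraints span $\mathbb R^R$. Suppose $d_j=0$, and take a tight set $X\ni j$. Both $X$ and $X\setminus\{j\}$ have $d$-value 1, so the $j$th unit vector lies in the span of the active sets. Hence there are $|R|$ linearly independent feasible sets of $d$-value 1. Thus Step 4 gives a facet on $R$, and Step 5 gives a facet of $P$.

(2) *It contains the face.* A set $X$ that is tight for the given cut is tight after Step 1. It avoids $H$ by Proposition 2.2(a), so $X\cap R$ is tight. Hence $d(X\cap R)=1$, and validity gives $d(X)=1$.

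(3) *It is violated.* Let $j\in H$, and take a feasible set $X\ni j$ with $d(X)=1$. By Proposition 2.2, there is a set $I$ of $q$ items of $Y\setminus X$ that all belong to $Y_\ell$.

For $i\in I$, replacing $i$ by $\ell$ keeps $Y_\ell$ feasible. Since $d(Y_\ell)=1$, this gives $d_i\ge d_\ell$. Replacing $j$ by $I$ keeps $X$ feasible, so

$$d_j\ge d(I)\ge q\,d_\ell .$$

Therefore $dx^*$ is at least the optimal value of (5).

The vector $c/c_0$ obtained in Step 3 is feasible for (5). It has $c_\ell\ge1$, while the items of $H$ had coefficients at most $q$. So its objective value is at least the ratio $cx^*/c_0$ after Step 1, which is at least the original ratio.

(4) *Complexity.* By Proposition 2.3, problem (5) can be written with one variable per group. The constraint of $X$ then depends only on how many items $X$ takes from each group. These counts sum to at most $c_0$. A vector of counts is realized by a feasible set exactly when the lightest items of the groups realize it, a device also used in [4].

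Thus (5) has $g$ variables and at most $(c_0+1)^g$ constraints besides nonnegativity, and these are easily listed. Each row has $\ell_1$-norm at most $c_0$. Cramer's rule gives a common denominator $d_0\le c_0^g$, which Step 5 preserves.

The other steps use the standard table of the least weight needed to attain each objective value. In Steps 1 and 3, store this table for every suffix of the item list and maintain it for the prefix already treated. Each required maximum is then found in $O(c_0^2)$ operations. Step 2 takes $O(nc_0)$ operations and Step 5 takes $O(nd_0)$, apart from an initial sort. For fixed $c_0$ we may take $q\le c_0$, and (5) has constant size. □

**Corollary 2.1.** *Every cut with coefficients in $\{0,\dots,q\}$ is implied by the bounds $0\le x\le1$ together with facets whose coefficients are integers not exceeding $(qn)^{6q^3}$.*

**Remark 2.1.** Theorem 2.1 also solves Completion. If $c(N)>c_0$, take $x^*=(1,\dots,1)$. Otherwise the face is empty or lies in a hyperplane $x_j=1$, and it is enough to lift $x_j\le1$ sequentially.

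**Example 2.1.** For the constraint $7x_1+7x_2+5x_3+5x_4+5x_5\le16$, the cut

$$3x_1+3x_2+2x_3+2x_4+2x_5\le6$$

is violated by $x^*=(1,\frac12,\frac13,\frac13,\frac13)$, with ratio $13/12$. Its only tight sets are $\{1,2\}$ and $\{3,4,5\}$. Steps 1–3 change nothing, although the face is only an edge. Step 4 gives the facet

$$2x_1+x_2+x_3+x_4+x_5\le3,$$

which is violated with ratio $7/6$.

## 3. Obtaining facets from fractional liftings

We reduce from the NP-complete problem Exact Cover by 3-Sets [10]. Given triples $T_1,\dots,T_m\subseteq U=\{1,\dots,3h\}$, it asks whether some $h$ of them partition $U$.

Both reductions use knapsacks of the following form. The weights are rational, and are made integral by scaling. The capacity is an integer $r$. Each item $j$ has a weight $a_j\ge1$ and a coefficient $\beta_j$, and there are three kinds of items.

- The set $S$ consists of $r+1$ items with $a_j=\beta_j=1$. It is a strong minimal cover.
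- An *ordinary* item has $a_j=\beta_j+\varepsilon_j$, with *excess* $\varepsilon_j>0$.
- A *special* item has an integer coefficient $\beta_j\le r$ and weight $a_j=\beta_j-\eta_j>r/2$, with *deficit* $\eta_j>0$. There is at least one special item.

The inequality of interest is

$$\beta x\le r. \tag{6}$$

A feasible set contains at most one special item. A set with $\beta(X)=r$ is feasible exactly when its total excess is at most its total deficit.

**Proposition 3.1.** *Let $\kappa$ be a positive integer. If all $\beta_j$ are multiples of $1/\kappa$ and all deficits are less than $1/\kappa$, then (6) is valid. Suppose also that every ordinary item belongs to a tight set, and that no tight set has more than three ordinary items. Then the following hold.*

(a) *The equations satisfied by the face of (6) are those of the form $(\alpha\beta+u)x=\alpha r$, where $u$ is supported on the ordinary items and $u(X)=0$ for every tight set $X$.*

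(b) *Let $\Phi$ be the set of such vectors $u$ for which $(\beta+u)x\le r$ is valid. Every facet containing the face is, up to scaling, $(\beta+u)x\le r$ for a vertex $u$ of $\Phi$.*

(c) *One can compute in polynomial time a point $x^*\in[0,1]^n$ that satisfies the knapsack constraint, violates (6), and violates only facets containing the face of (6).*

**Proof.** A feasible set has $\beta(X)<r+1/\kappa$, and hence $\beta(X)\le r$.

(a) Let $dx=d_0$ hold on the face. The sets $S\setminus\{i\}$ are tight, so $d$ has a constant value $\alpha$ on $S$ and $d_0=\alpha r$. A special item $j$ together with $r-\beta_j$ items of $S$ is tight, so $d_j=\alpha\beta_j$. The rest follows with $u=d-\alpha\beta$.

(b) For a valid inequality of this form we have $\alpha\ge0$. If $\alpha=0$, validity gives $d\le0$, and then $d=0$ because every item belongs to a tight set. So we may take $\alpha=1$. A facet is not the average of two distinct valid inequalities with right-hand side $r$, so $u$ is a vertex of $\Phi$.

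(c) List the sets $S\setminus\{i\}$, and one tight set $X$ for each possible nonempty value of $X\setminus S$. This list has polynomial length $\nu$. It spans the face affinely, because two tight sets that agree outside $S$ differ by a vector on $S$ with sum zero. Let $\bar x$ be the average of the list, let $\eta$ be the deficit of a special item, and put

$$x^*=\Big(1+\frac{\eta}{\nu\,n!}\Big)\bar x .$$

This point violates (6). We have $\bar x_j\le1-1/\nu$, $a\bar x\le r-\eta/\nu$ and $r<n$, so $x^*$ satisfies the bounds and the knapsack constraint.

By Cramer's rule, every facet other than a nonnegativity constraint has an integer form $dx\le d_0$ with $0<d_0\le n!$. If it does not contain the face, then some listed set has slack at least 1. Hence $d\bar x\le d_0-1/\nu$, and so $dx^*\le d_0$. □

In the first reduction, $\Phi$ is a box when there is no exact cover, and an exact cover cuts off every vertex of that box. Any facet containing the face therefore reveals the answer.

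**Theorem 3.1.** *Completion and Conversion are NP-hard for half-integral liftings of a strong minimal cover. For Conversion this holds even if $x^*$ satisfies the knapsack constraint.*

**Proof.** (1) *Construction.* Put $k=m+1$ and $T_k=\emptyset$. Let $Q$ be the least power of two with $Q\ge100k$, and set

$$K=h+Q,\qquad L=4K(k+1),\qquad Z=K(L+k+1).$$

Let $p_e$, $e\in U$, be the first $3h$ primes larger than $K$. They are bounded by a polynomial in $h+m$. Put $D=Q\prod_{e\in U}p_e$, and let $\gamma_e$ be the inverse of $D/p_e$ modulo $p_e$.

For any integers $t_e$ we have

$$\sum_{e\in U}t_e\frac{\gamma_e}{p_e}\equiv\frac1D\pmod{1/Q}\quad\Longleftrightarrow\quad t_e\equiv1\pmod{p_e}\ \text{ for all }e\in U. \tag{7}$$

To see this, multiply by $D$ and reduce modulo each $p_e$.

The ordinary items come in *types* $i\in\{\pm1,\dots,\pm k\}$, and types $i$ and $-i$ both represent the set $T_{|i|}$. There are $n_i=Q\prod_{e\in T_{|i|}}p_e$ items of type $i$. Each has coefficient $L+i+\frac12$. Its excess $\varepsilon_i$ is the unique number with

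$$\frac{8k-4i+1}{Q}\le\varepsilon_i<\frac{8k-4i+2}{Q},\qquad \varepsilon_i\equiv\sum_{e\in T_{|i|}}\frac{\gamma_e}{p_e}\pmod{1/Q}. \tag{8}$$

Thus $1/Q<\varepsilon_i<1/7$, and the items of any one type have integer total weight. An item of type $\pm k$ weighs an odd multiple of $1/Q$. With $\eta=(16k+5)/Q<1/4$, formula (8) also gives

$$\varepsilon_i+\varepsilon_j\le\eta\quad\Longleftrightarrow\quad i+j\ge0. \tag{9}$$

Let $r$ be $2Z+3$ plus the total weight of the ordinary items. There are two special items. Item $y$ has coefficient $r-(2L+1)$ and deficit $\eta$. Item $z$ has coefficient $r-Z$ and deficit $1/D$.

Every ordinary item weighs between $L-k$ and $L+k+1$. So at most two of them fit together with $y$. Any $K$ of them weigh less than $Z$, and no $K+1$ of them fit together with $z$. All weights are multiples of $1/D$, and the instance has polynomial size. By Proposition 3.1 with $\kappa=2$, inequality (6) is a half-integral lifting of $S$.

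(2) *The face.* Every excess is larger than $1/D$. So a tight set with an ordinary item contains $y$. Since $r$ is an integer, such a set has exactly two ordinary items, say of types $i$ and $j$. The condition $\beta(X)=r$ requires $i+j\le0$, and feasibility requires $i+j\ge0$ by (9). Conversely, $y$ together with any two items of opposite types is tight.

Hence all of Proposition 3.1 applies. The vectors $u$ in part (a) are those that have a common value $u_i$ on each type $i$ and satisfy $u_{-i}=-u_i$.

Take all items of type $i$, and add items of $S$ until the weight is exactly $r$. This set has $(\beta+u)$-value $r+n_i(u_i-\varepsilon_i)$. So $\Phi$ is contained in the box

$$B=\{u:\ -\varepsilon_{-i}\le u_i\le\varepsilon_i,\ i=1,\dots,k\}.$$

(3) *If there is no exact cover, then $\Phi=B$.* Let $u\in B$ and let $X$ be feasible. We show that $(\beta+u)(X)\le r$.

If $X$ has no special item, then $(\beta+u)(X)\le a(X)\le r$.

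If $y\in X$, then either $X$ is tight and $u(X)=0$, or $\beta(X)\le r-\frac12$ and $u(X)<\frac27$.

If $z\in X$, then $(\beta+u)(X)\le a(X)+1/D$. A violation therefore requires $a(X)=r$, that is, $a(X\setminus\{z\})=Z+1/D$. Let $t_e$ count the ordinary items of $X$ whose triple contains $e$. By (7) and (8), $t_e\equiv1\pmod{p_e}$ for every $e$. But $t_e\le K<p_e$, so every $t_e$ equals 1. This is an exact cover, a contradiction.

(4) *If there is an exact cover, then no vertex of $B$ belongs to $\Phi$.* Let $u$ be a vertex of $B$. Call type $j$ *saturated* if $u_j=\varepsilon_j$, so that its coefficient in $\beta+u$ equals its weight. For each $i$, one of the types $\pm i$ is saturated.

For each triple of the exact cover, take one item of the corresponding saturated type. By (7), their total weight is congruent to $1/D$ modulo $1/Q$. Add fewer than $Q$ items of the saturated type among $\pm k$, so that the total weight becomes congruent to $1/D$ modulo 1. This is possible because an odd number is invertible modulo $Q$.

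At most $K$ items have been taken. So we can add items of $S$ to reach weight exactly $Z+1/D$, and then add $z$. The resulting set has weight $r$ and $(\beta+u)$-value $r+1/D$. Hence $u\notin\Phi$.

(5) *Conclusion.* Write any facet containing the face as $(\beta+u)x\le r$. By parts (3) and (4) and Proposition 3.1(b), $u$ is a vertex of $B$ if and only if there is no exact cover. This proves the claim for Completion. Proposition 3.1(c) gives the claim for Conversion. □

**Remark 3.1.** The hard cut is a sequence-independent lifting in the sense of [19]. Let $G(w)$ be the largest $\beta$-value of a multiset of items of weight at most $w$. Then $G$ is superadditive and half-integral. The validity argument also applies to multisets, so $G(r)=r$. It follows that, on $[0,r]$, $G(w)$ is at most $\lceil w\rceil$, which is the lifting function of $S$. Finally, $G(a_j)=\beta_j$, because every item belongs to a tight set.

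**Corollary 3.1.** *There is a constant $\delta>0$ for which the following hold.*

(a) *For infinitely many $n$ there is a half-integral lifting such that every facet containing its face, when written with integer coefficients, has a coefficient of at least $2^{n^\delta}$. Every expression of this cut as a nonnegative combination of facets uses only such facets.*

(b) *Under the Exponential Time Hypothesis [13], neither Completion nor Conversion can be solved, for cuts with coefficients in $\{0,\dots,q\}$, in time $2^{q^\delta}$ times a polynomial in the input length.*

**Proof.** (a) Use the triples $\{1,i,i+1\}$ for $2\le i<3h$, with $h\ge2$. They cover $U$, contain no exact cover, and give $n\le h^{O(1)}$. A facet containing the face comes from a vertex of $B$. By (8), the coefficients of its saturated types have denominators that together are divisible by every $p_e$. So its integer coefficient on $S$ is at least $\prod_ep_e\ge2^{3h}$. Any facet with a positive multiplier in a combination equal to (6) must contain the face of (6).

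(b) Twice (6) has integer coefficients below $2n$. Starting from a 3-SAT formula, $n$ is polynomial in the number of variables. For small $\delta$, such an algorithm would decide 3-SAT in subexponential time. □

With denominator three, even the last dimension is hard to gain. In the next construction the direction in which to tilt the cut is known, and only the step length is hard to compute.

**Theorem 3.2.** *Completion and Conversion are NP-hard for liftings of a strong minimal cover whose coefficients are multiples of $1/3$ and whose face has dimension $n-2$.*

**Proof.** By adding disjoint triples on new elements, we may assume that $h\ge8$ and $h\equiv2\pmod3$. Put

$$w_i=\sum_{e\in T_i}(h+1)^e,\qquad w_0=\sum_{e\in U}(h+1)^e.$$

Then $h$ triples form an exact cover exactly when their numbers $w_i$ sum to $w_0$. Let $W$ be the least power of two with $W\ge4hw_0$.

(1) *A linear system.* We build a system of equations $u_i+u_j+u_l=0$, each on three distinct unknowns. Begin with four unknowns and all four equations on them, which force them to vanish. Add a free unknown $u_1$. Every further unknown comes with one equation, which makes it the negative of the sum of two distinct earlier unknowns. The solutions are therefore the multiples of one integer vector $v$ with $v_1=1$.

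Using a vanishing unknown we can negate, and hence also copy, add and double. By binary expansion, polynomially many steps produce the values $\pm W/2$ and $\pm(W/2+w_i)$, with all absolute values at most $3W/4$. Finally, create *marked* unknowns $i^+$ and $i^-$ with values $W+w_i$ and $-(W+w_i)$. Every unknown occurs in an equation, and every equation has at most one marked unknown.

(2) *Codes.* Give the unknowns labels $\lambda_j\in\{1,\dots,k\}$, all distinct except that $i^+$ and $i^-$ share a label. Put $s_{i^-}=1-h$ if $1\in T_i$, and $s_{i^-}=1$ otherwise. Put $s_j=0$ for all other unknowns. With $C=3k^3+1$, define

$$b_j=\lambda_j+\lambda_j^2C+\lambda_j^3C^2+s_jC^3 .$$

A sum of three codes determines the first three power sums of the labels, and hence the labels themselves. It also determines the sum of the $s_j$. So the triple of an equation is the only triple with its code sum.

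An exact cover has exactly one triple containing element 1. So its unknowns $i^+$ have the same code sum as its unknowns $i^-$.

(3) *Construction.* Let $L=10h^2C^3$, so that $|b_j|\le L/(10h)$. We build one knapsack for each integer $\sigma$ with $|\sigma|\le L/10$. Put

$$r=hL+\sigma+\frac{h+1}3,\qquad\theta=\frac1{3(hL-\sigma+w_0/W)} .$$

Let $\omega_j=w_i/W$ for $j=i^\pm$, and $\omega_j=0$ for unmarked $j$. Any $h$ of the $\omega_j$ sum to at most $1/4$. Each unknown $j$ becomes an ordinary item with

$$\beta_j=L+b_j+\tfrac13,\qquad\varepsilon_j=\theta(L-b_j+\omega_j)\in(0,\tfrac19).$$

Each equation, with triple $E$, becomes a special item with coefficient $r-\beta(E)$ and deficit $\varepsilon(E)$.

A feasible set has at most $h$ ordinary items, since $r\le(h+0.2)L$ and any $h+1$ of them weigh at least $(h+0.8)L$. Three ordinary items weigh at most $3.1L$, and four weigh at least $3.9L$. So special items weigh more than $r/2$, and at most three ordinary items fit together with one. Proposition 3.1 with $\kappa=3$ shows that (6) is valid.

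(4) *The face.* Suppose a tight set has a nonempty set $M$ of ordinary items. It then contains the special item of some triple $E$, and $|M|=3$ by integrality. From $\beta(M)\le\beta(E)$ we get $b(M)\le b(E)$. From $\varepsilon(M)\le\varepsilon(E)$ we get $b(M)\ge b(E)-\frac14$. Hence $M=E$.

Conversely, $E$ together with its special item is tight. By Proposition 3.1(a), the equations of the face are spanned by $\beta x=r$ and $vx=0$. So the face has dimension $n-2$. Its two facets are $(\beta+\tau_+v)x\le r$ and $(\beta-\tau_-v)x\le r$, where

$$\tau_\pm=\min\Big\{\frac{r-\beta(X)}{\pm v(X)}:\ X\text{ feasible},\ \pm v(X)>0\Big\}. \tag{10}$$

(5) *The step length.* Let $\tau^*=1/(3(hW+w_0))$. We claim that $\tau_+\ge\tau^*$, with equality exactly when some exact cover has code sum $\sigma$.

Let $X$ occur in (10) for $\tau_+$, and let $M$ be its set of ordinary items. Since $X$ is not tight, the numerator is at least $1/3$. If $|M|<h$, then $v(X)\le(h-1)(W+w_0)<hW$. If the numerator is at least $2/3$, we use $v(X)\le h(W+w_0)<2hW$. In both cases the ratio exceeds $\tau^*$.

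It remains to consider $|M|=h$ and $\beta(X)=r-\frac13$. Then $X$ has no special item. The inequality $\beta(M)\le r-\frac13$ gives $b(M)\le\sigma$. Feasibility gives $\varepsilon(M)\le\frac13$, that is,

$$b(M)\ge\sigma+\omega(M)-w_0/W .$$

Hence $b(M)=\sigma$ and $W\omega(M)\le w_0$. Now $v_j\le W+W\omega_j$ for every ordinary item, with equality only for the items $i^+$. So $v(X)\le hW+w_0$, and equality requires that $M$ consist of the items $i^+$ of an exact cover.

Conversely, the items $i^+$ of an exact cover with code sum $\sigma$ have weight $r$ and attain the ratio $\tau^*$. This proves the claim. The same argument applies to $\tau_-$ with the items $i^-$, and by part (2) the condition for equality is the same.

Either facet reveals its step length through the coefficient of the unknown $u_1$. An exact cover exists if and only if that step length equals $\tau^*$ for one of the polynomially many values of $\sigma$. This proves the claim for Completion, and Proposition 3.1(c) gives the claim for Conversion. □

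## 4. Conclusions

Any violated knapsack cut with bounded integer coefficients can be turned in polynomial time into a facet that is at least as violated, relative to its right-hand side. No cover structure is needed. The exponent $O(q^3)$ makes this a complexity result and not yet a practical routine.

For liftings of a minimal cover, the denominator determines the complexity. Integral liftings can be completed to facets in $O(n|S|)$ operations. For half-integral liftings, finding any facet that contains the face is NP-hard, and all such facets may need coefficients of size $2^{n^\delta}$.

Three questions are not settled here. The first is whether Theorem 2.1 can be improved to time $f(q)$ times a polynomial. The second concerns cuts with polynomially bounded coefficients. The points in Proposition 3.1(c) are exponentially close to $P$, and we do not know whether Conversion stays hard when the relative violation is at least inverse polynomial. The third is whether the particular half-integral liftings of [16,18] can always be completed in polynomial time.
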